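\documentclass[twocolumn,amsthm]{autart}
\usepackage{amssymb,amsmath,mathptmx}

\newcommand{\supCN}{\mbox{$\sup {\rm CN}$}}
\newcommand{\supCRO}{\mbox{$\sup {\rm CRO}$}}
\newcommand{\supcCSRO}{\mbox{$\sup {\rm cCSRO}$}}

\begin{document}

\begin{frontmatter}
\runtitle{Lower Bounds for Relative Observability in Coordination Control}
\title{Lower Bounds for Relative Observability in Coordination Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Komenda, Masopust, and van Schuppen proposed to replace normality by relative observability in coordination control. Their distributed procedure yields a solution under a hypothesis on the projection of its result to the coordinator events. We study the limits of this approach for prefix-closed specifications and the standard coordinator. For two fixed subsystems, we construct specifications with $O(n)$ states for which every safe supervisor that allows the result of the procedure, even a centralized one, needs $2^{2^n}$ states. Deciding whether the result is nonempty is EXPSPACE-complete, whereas for normality it is in PSPACE. We also answer their question whether the hypothesis can be enforced by changing the coordinator event set. Under the observer and LCC properties, we characterize the event sets that guarantee it for all plants and specifications. However, there is a solvable instance in which every event set satisfying the hypothesis gives the empty language, and it is NP-hard to decide whether some event set satisfies it with a nonempty result.
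\end{abstract}

\end{frontmatter}

\section{Introduction}
Supervisory control~\cite{RW89} restricts a discrete-event system to a specified behavior by disabling events. For systems composed of subsystems, coordination control~\cite{KvS08,JDEDS} avoids the monolithic synthesis by first supervising a coordinator and then each subsystem together with the supervised coordinator. With partial observations, these steps were originally based on normality~\cite{cdc2014}.

Relative observability of Cai, Zhang, and Wonham~\cite{CZW} lies between normality and observability and admits supremal sublanguages. Komenda, Masopust, and van Schuppen~\cite{note} used it in a distributed procedure. They proved that the resulting language $M$ is conditionally controllable and conditionally observable if its projection to the coordinator events is controllable and relatively observable, and the local results are nonconflicting. They asked whether the observability hypothesis can be enforced by a simple action on the coordinator event set. Later work relaxed the framework~\cite{relaxed} and gave sufficient conditions for local or high-level synthesis to be at least as permissive as monolithic synthesis~\cite{KLvS,KM19,KM23}; see~\cite{Miao} for decidability questions. In particular, Komenda and Masopust~\cite{KM19} noticed that, for relative observability, an abstraction can give a larger language than the monolithic computation.

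In this paper, we prove lower bounds for the procedure of~\cite{note} and for its improvements. Throughout, specifications are prefix-closed and the coordinator is the product of the projected subsystems. First, we show that every safe supervisor allowing $M$ may need doubly exponentially many states, on instances where the monolithic relatively observable supervisor has linear size. This cannot happen for normality. Second, nonemptiness of $M$ is EXPSPACE-complete, hence provably harder than for normality. Third, we answer the question of~\cite{note}. Adding all observable events to the coordinator enforces the observability hypothesis, but in general no choice of the event set enforces it without losing the whole solution. Finding a smallest extension for conditional decomposability is known to be NP-hard~\cite{JDEDS}; we show that it is NP-hard to decide whether any useful event set exists.

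Two ingredients are borrowed. The doubly exponential cost of a universal quantifier applied to a nondeterministic automaton is known from Calvanese et al.~\cite{CDLV} and Haase and Pi\'orkowski~\cite{HP}. The pair of words $g$ and $\tau g$ used below comes from the example of~\cite{note} against closure under union. We use this pair to make a local supervisor negate a decision of the coordinator, which transfers the cost to all safe supervisors allowing $M$.

\section{Preliminaries}
We follow~\cite{CL08}. Generators are deterministic and all their states are marked. Plants, specifications, and their sublanguages are prefix-closed, and $\overline{A}$ denotes the prefix closure of $A$. The event set $\Sigma$ is partitioned into controllable and uncontrollable events, $\Sigma_c$ and $\Sigma_u$, and into observable and unobservable events, $\Sigma_o$ and $\Sigma_{uo}$. Over any event set, $Q$ is the projection erasing the unobservable events. The synchronous product is denoted by $\parallel$.

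A {\em supervisor\/} $S$ assigns to each observation a set of enabled events containing the uncontrollable ones. Its closed-loop language for a plant $G$ is $L(S/G)$. It {\em has $m$ states\/} if it is computed by a deterministic $m$-state automaton that reads observations and whose states are labeled by sets of enabled events. It is {\em safe\/} for a specification $K$ if $L(S/G)\subseteq K$.

Let $N\subseteq C\subseteq B$ be prefix-closed. With respect to the plant language $B$, the language $N$ is {\em controllable\/} if $N\Sigma_u\cap B\subseteq N$, and {\em normal\/} if $Q^{-1}Q(N)\cap B=N$. For an observation $o$ and an event $\sigma$, we call
\[
 [o,\sigma]=\{s\sigma\in B \mid s\in C,\ Q(s)=o\}
\]
a {\em class\/} of the pair $(C,B)$. The language $N$ is {\em $C$-observable\/} if it contains every class that it meets. This restates the definition of relative observability~\cite{CZW}. For $C=N$, it is {\em observability}.

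We write $\supCRO(C,B)$ for the supremal controllable and $C$-observable sublanguage of $C$, and $\supCN(C,B)$ for the supremal controllable and normal one. Thus, $\supCRO(C,B)$ is disjoint from every class not contained in $C$.

\section{Coordination Control Framework}
Let $G_i$ be a generator over $\Sigma_i$ with language $L_i$, for $i=1,2$. Put $\Sigma=\Sigma_1\cup\Sigma_2$, $G=G_1\parallel G_2$, and $L=L(G)$, and let $K\subseteq L$ be a specification given by a generator. For $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k\subseteq\Sigma$, let $P_k$ and $P_{i+k}$ be the projections to $\Sigma_k$ and $\Sigma_i\cup\Sigma_k$. We call $\Sigma_k$ {\em admissible\/} if $K$ is conditionally decomposable, that is, $K=P_{1+k}(K)\parallel P_{2+k}(K)$. The coordinator is $G_k=P_k(G_1)\parallel P_k(G_2)$. Its language is $L_k=P_k(L)$, and $L_i\parallel L_k=P_{i+k}(L)$.

We call $\Sigma_k$ {\em consistent\/} if, whenever $s\in L$, $\sigma\in\Sigma_k$, and $P_k(s)\sigma\in L_k$, there is $v\in(\Sigma\setminus\Sigma_k)^*$ with $sv\sigma\in L$, and $v$ can be taken in $\Sigma_u^*$ if $\sigma\in\Sigma_u$. This is the conjunction of the observer property and local control consistency (LCC) for $L$, cf.~\cite{JDEDS}.

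A language $N\subseteq K$ is {\em conditionally controllable\/} if $P_k(N)$ is controllable with respect to $L_k$, and $P_{i+k}(N)$ with respect to $L_i\parallel P_k(N)$, for $i=1,2$. {\em Conditional observability\/} is defined in the same way. The language $N$ is {\em conditionally strong $K$-observable\/} if $P_k(N)$ is $P_k(K)$-observable with respect to $L_k$, and $P_{i+k}(N)$ is $P_{i+k}(K)$-observable with respect to $L_i\parallel L_k$, for $i=1,2$. The supremal conditionally controllable and conditionally strong $K$-observable sublanguage of $K$ exists and is conditionally observable~\cite{note}. It is denoted by $\supcCSRO$.

For an admissible $\Sigma_k$, the procedure of~\cite{note} computes $N_x=\supCRO(C_x,B_x)$, for $x=k,1,2$, where
\begin{equation}\label{eq:proc}
\begin{aligned}
 B_k&=L_k, & C_k&=P_k(K),\\
 B_i&=L_i\parallel N_k,\quad & C_i&=P_{i+k}(K)\cap B_i,
\end{aligned}
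\end{equation}
for $i=1,2$, and returns $M=N_1\parallel N_2$. The event sets of $N_1$ and $N_2$ intersect in $\Sigma_k$, hence $P_k(M)=P_k(N_1)\cap P_k(N_2)$. The hypothesis in question is the following.
\begin{itemize}
\item[(H)] $P_k(M)$ is controllable and observable with respect to $L_k$.
\end{itemize}
In~\cite{note}, $P_k(C)$-observability is required for some $M\subseteq C\subseteq L$. This is equivalent, since $C=M$ is the weakest choice. For prefix-closed languages, the main result of that paper reads as follows.

\begin{thm}[\cite{note}]\label{thm:source}
If (H) holds, then $M$ is conditionally controllable and conditionally observable, and $\supcCSRO\subseteq M\subseteq K$. \qed
\end{thm}

For comparison, let $M^{\rm N}$ be the result of the same procedure with $\supCN$ in place of $\supCRO$, as in~\cite{cdc2014}. By Lemma~\ref{lem:global}, $M^{\rm N}\subseteq\supCN(K,L)$, with equality for $\Sigma_k=\Sigma$. For normality, the coordinator event set can therefore always be extended without loss so that the hypothesis holds. Moreover, a nonempty $M^{\rm N}$ is allowed by a safe supervisor of singly exponential size, namely the usual state-estimate supervisor for $\supCN(K,L)$~\cite{CL08}. The next two sections show that both properties fail for $M$.

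\section{The Cost of Relative Observability}\label{sec:cost}
Let $\Gamma=\{0,1,\#\}$ and $\Delta=\Gamma\cup\{c\}$, and let $\pi$ be the projection to $\Gamma$. We fix the event sets
\[
 \Sigma_k=\Delta\cup\{\tau\},\quad \Sigma_1=\Sigma_k\cup\{g\},\quad \Sigma_2=\Sigma_k\cup\{e,r\}.
\]
Only $\tau$ and $g$ are controllable. The events $c$ and $\tau$ are unobservable, and those of $\Gamma\cup\{e,r\}$ are observable. Both possibilities for $g$ will be used. The subsystems are given by
\[
 L_1=\Sigma_1^*,\qquad L_2=\overline{V\tau},\qquad V=\{0,1,\#,e,cr\}^*.
\]
They have one and three states, and $L_k=\Delta^*\cup\Delta^*\tau$. The set $\Sigma_k=\Sigma_1\cap\Sigma_2$ is consistent, with $v\in\{\varepsilon,r\}$.

The specification depends on a regular, not necessarily prefix-closed, language $R\subseteq V$. Let $K_1$ consist of the words over $\Sigma_1$ with no $g$ after $\tau$, let $K_2=\overline{V}\cup R\tau$, and put $K=K_1\parallel K_2$. Then $K$ is controllable, $\Sigma_k$ is admissible, and a deterministic $m$-state automaton for $R$ gives a generator for $K$ with $O(m)$ states. For $T\subseteq\Delta^*$, define
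\[
 U(T)=\{o\in\Gamma^*\mid \text{every } t\in\Delta^* \text{ with } \pi(t)=o \text{ is in } T\}.
\]
In the rest of this section, $T=P_k(R)$ and $U=U(T)$.

The following lemma says that the coordinator enables $\tau$ exactly on $U$, and that the first subsystem can enable $g$ only outside $U$. Let $D$ be the set of words over $\Delta\cup\{g\}$ in which every prefix of the form $sg$ satisfies $\pi(s)\notin U$.

\begin{lem}\label{lem:switch}
For the instance defined by $R$,
\begin{align*}
 N_k&=\Delta^*\cup\{t\tau\mid t\in\Delta^*,\ \pi(t)\in U\},\\
 N_2&=\overline{V}\cup\{w\tau\mid w\in R,\ \pi(w)\in U\}.
\end{align*}
If $g$ is observable, then
\begin{equation}\label{eq:N1}
 N_1=D\cup\{s\tau\mid s\in D,\ \pi(s)\in U\}.
\end{equation}
If $g$ is unobservable, then $M\neq\emptyset$ if and only if $U=\emptyset$. In both cases, (H) holds.
\end{lem}
\begin{proof}
We have $C_k=\Delta^*\cup T\tau$. The classes of events of $\Delta$ lie in $\Delta^*$, and $[o,\tau]\subseteq C_k$ if and only if $o\in U$. Since $\tau$ is controllable, this gives $N_k$.

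Next, $P_{2+k}(K)=K_2$, and so $C_2$ is the language claimed for $N_2$. It is controllable with respect to $B_2$. The classes of events other than $\tau$ lie in $\overline{V}$. A class of $\tau$ has at most one element, because $w\in V$ is recovered from $Q(w)$ by replacing $r$ with $cr$. Hence $N_2=C_2$. As $\pi(t)\in U$ implies $t\in P_k(R)$, we also have $P_k(N_2)=N_k$.

The language $B_1$ is obtained from $N_k$ by inserting $g$ arbitrarily. Since $P_{1+k}(K)=K_1\parallel P_k(K_2)$, the language $C_1$ consists of the words of $B_1$ with no $g$ after $\tau$. If $s\in(\Delta\cup\{g\})^*$ and $\pi(s)\in U$, then $s\tau\in C_1$, and the class of $sg$ contains $s\tau g\notin C_1$. Therefore,
\begin{equation}\label{eq:neg}
 \pi(s)\in U \quad\text{implies}\quad sg\notin N_1 .
\end{equation}

Let $g$ be observable. Then (\ref{eq:neg}) gives the inclusion $\subseteq$ in (\ref{eq:N1}). The right-hand side is a prefix-closed controllable sublanguage of $C_1$. To see that it is $C_1$-observable, let $s\sigma$ belong to it, and let $s'\sigma$ be in the same class. Then $s'$ does not contain $\tau$. For $\sigma\neq g$, this is because only $g$ can follow $\tau$ in $B_1$; for $\sigma=g$, it is because $\pi(s')=\pi(s)\notin U$. Whether a word over $\Delta\cup\{g\}$ lies in $D$ depends only on its observation, so $s'\sigma$ belongs to the right-hand side, too. This proves (\ref{eq:N1}), and $P_k(M)=N_k$.

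Let $g$ be unobservable. If $U=\emptyset$, then $N_1=C_1=B_1$ and $P_k(M)=N_k\neq\emptyset$. Suppose that $o\in U$ and $N_1\neq\emptyset$. By controllability, $o0\in N_1$. The class of $o0$ contains $og0$, hence $og\in N_1$, contrary to (\ref{eq:neg}). Thus $U\neq\emptyset$ implies $M=\emptyset$.

In every case $P_k(M)$ is $N_k$ or empty, which gives (H).
\end{proof}

We can now state the main lower bound. The supervisor in its first part observes all of $\Sigma_o$, and its closed-loop language need not satisfy any conditional or relative property.

\begin{thm}\label{thm:states}
Consider the above subsystems with $g$ observable. For every $n\ge1$, there is a controllable specification $K$ with $O(n)$ states such that $\Sigma_k$ is admissible, (H) holds, and the following statements are true.
\begin{enumerate}
\item Every supervisor $S$ with $M\subseteq L(S/G)\subseteq K$ has at least $2^{2^n}$ states.
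\item If $M'$ is conditionally observable and $\supcCSRO\subseteq M'\subseteq K$, then every supervisor $S_k$ with $L(S_k/G_k)=P_k(M')$ has at least $2^{2^n}$ states.
\item The monolithic result $\supCRO(K,L)$ is the closed-loop language of a supervisor with $O(n)$ states.
\end{enumerate}
\end{thm}
\begin{proof}
Take the language $T_n$ of Lemma~\ref{lem:forall}(1). By Lemma~\ref{lem:guess}, $T_n=P_k(R')$ for some $R'\subseteq V$ accepted by a deterministic automaton with $O(n)$ states. Put $R=\Gamma^*\cup eR'$. This language also has such an automaton, and $P_k(R)=T_n$ because $\Gamma^*\subseteq T_n$. Every deterministic automaton for $U$ has at least $2^{2^n}$ states, and (H) holds by Lemma~\ref{lem:switch}.

(1) Let $o\in\Gamma^*$. If $o\in U$, then $o\tau\in M$ by Lemma~\ref{lem:switch}, and so $\tau\in S(o)$. If $o\notin U$, then $og\in M$, and so $g\in S(o)$. In this case $\tau\notin S(o)$, since otherwise $Q(o\tau)=o$ would give $o\tau g\in L(S/G)\setminus K$. Hence $U=\{o\in\Gamma^*\mid\tau\in S(o)\}$. The automaton of $S$, restricted to $\Gamma$ and accepting where $\tau$ is enabled, thus recognizes $U$.

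(2) Regard $N_2$ as a sublanguage of $K$. Its images under $P_k$, $P_{1+k}$, and $P_{2+k}$ are $N_k$, $N_k$, and $N_2$. It is conditionally controllable, since $g\in\Sigma_c$. It is also conditionally strong $K$-observable. Indeed, as $g$ is observable, a class of $(P_{1+k}(K),L_1\parallel L_k)$ that meets $N_k$ is a class of $(C_k,B_k)$. A class of $(K_2,L_2\parallel L_k)$ lies in $\overline{V}$ or has at most one element.

Consequently $N_2\subseteq M'$, and $\Delta^*\subseteq N_k\subseteq P_k(M')$. If $t\tau\in P_k(M')$, then observability gives $t'\tau\in P_k(M')\subseteq P_k(K)$ for all $t'\in\Delta^*$ with $\pi(t')=\pi(t)$, and so $\pi(t)\in U$. Hence $P_k(M')=N_k$, and $S_k$ enables $\tau$ exactly on $U$.

(3) For $o\in Q(L)$, let $\rho(o)\in V$ arise from $o$ by erasing $g$ and replacing $r$ with $cr$. The class $[o,\tau]$ of $(K,L)$ is nonempty. If $\rho(o)\in R$, it lies in $K$, and then $[o,g]\not\subseteq K$. If $\rho(o)\notin R$, it is disjoint from $K$, and no word of $[o,g]$ contains $\tau$. No word in a class of an uncontrollable event contains $\tau$.

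Let $S$ disable exactly $g$ if $\rho(o)\in R$, and exactly $\tau$ otherwise. Then $\supCRO(K,L)\subseteq L(S/G)\subseteq K$. Whether a word of $L$ without $\tau$ lies in $L(S/G)$ depends only on its observation. Thus $L(S/G)$ contains every class it meets, and it equals $\supCRO(K,L)$. The supervisor only has to run the automaton for $R$ on $\rho(o)$.
\end{proof}

By part (1), making the procedure more permissive cannot remove the double exponential, whatever architecture implements the result. By part (2), it also remains for every other procedure with the guarantee of Theorem~\ref{thm:source}. We next give the corresponding upper bound and determine the complexity of the procedure.

\begin{thm}\label{thm:expspace}
Let $\nu$ be the total size of the generators for $L_1$, $L_2$, and $K$, and let $\Sigma_k$ be admissible.
\begin{enumerate}
\item If $M\neq\emptyset$, then $M$ is the closed-loop language of a supervisor with $2^{2^{O(\nu)}}$ states.
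\item Deciding whether $M\neq\emptyset$ is EXPSPACE-complete. It is hard already for fixed subsystems, a fixed consistent $\Sigma_k$, and controllable specifications satisfying (H).
\item Deciding whether $M^{\rm N}\neq\emptyset$ is in PSPACE.
\end{enumerate}
\end{thm}
\begin{proof}
For hardness in (2), let $g$ be unobservable. By Lemmas~\ref{lem:guess} and~\ref{lem:switch}, a nondeterministic automaton for $T$ can be turned in polynomial time into a specification satisfying (H) such that $M\neq\emptyset$ if and only if $U(T)=\emptyset$. Hardness follows from Lemma~\ref{lem:forall}(2), as EXPSPACE is closed under complement.

For the upper bounds in (1) and (2), we use Lemma~\ref{lem:graph}. The subset construction represents the pairs $(P_k(K),L_k)$ and $(P_{i+k}(K),L_i\parallel L_k)$ by generators with state sets $Z_k$ and $Z_i$ of size $2^{O(\nu)}$. Hence nonemptiness of $N_k$ is decidable in exponential space. If $N_k\neq\emptyset$, it is achieved by a supervisor $S_k$ whose states are subsets of $Z_k$ and whose transitions and decisions are computable in exponential space.

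The pair $(C_i,B_i)$ is then represented by the product with $S_k$, on the state set $Z_i\times 2^{Z_k}$. The second component changes only on observable events, and it does so deterministically. Thus all states in a set $X(o)$ of Lemma~\ref{lem:graph} have the same second component. Such a set is described by one subset of $Z_i$ and one subset of $Z_k$. The relevant nodes of the graph therefore have descriptions of exponential length, and their edges and legality are decidable in exponential space. By Savitch's theorem, so is nonemptiness of $N_i$. Finally, $M\neq\emptyset$ if and only if both $N_i$ are nonempty. In that case $N_i$ is achieved in $B_i$ by a supervisor $S_i$ with at most $2^{|Z_i|+|Z_k|}$ states, and the conjunction of $S_k$, $S_1$, and $S_2$ achieves $M$ in $G$.

(3) Put $\Theta=\Sigma_u\cup\Sigma_{uo}$. For nonempty $B$, the language $B\cap\Theta^*$ is controllable and normal. By induction on the length of words, it lies in every nonempty controllable and normal sublanguage of $B$. Hence $\supCN(C,B)\neq\emptyset$ if and only if $B\cap\Theta^*\subseteq C$, and then $\supCN(C,B)\cap\Theta^*=B\cap\Theta^*$. It follows that $M^{\rm N}\neq\emptyset$ if and only if $P_x(L)\cap\Theta^*\subseteq P_x(K)$ for $x=k,1+k,2+k$. These are inclusions between languages of nondeterministic automata of polynomial size.
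\end{proof}

\section{The Coordinator Event Set}
We now turn to the question of~\cite{note}. We first determine when (H) follows from consistency and the event sets alone. The inclusions between $\Sigma_o$ and $\Sigma_k$ below are familiar from hierarchical and modular control with normality~\cite{KM19,KM23}.

\begin{thm}\label{thm:alphabet}
Fix $\Sigma$ and its subsets $\Sigma_k$, $\Sigma_o$, and $\Sigma_u$. Hypothesis (H) holds for all subsystems with $\Sigma_1\cup\Sigma_2=\Sigma$ and all specifications for which $\Sigma_k$ is admissible and consistent if and only if
\[
 \Sigma_o\subseteq\Sigma_k \quad\text{or}\quad \Sigma_k\subseteq\Sigma_o \quad\text{or}\quad \Sigma_k\subseteq\Sigma_u .
\]
\end{thm}
\begin{proof}
Let $s\in M$, $u\in\Sigma_u$, and $P_k(s)u\in L_k$. By consistency, $svu\in L$ for some $v\in(\Sigma_u\setminus\Sigma_k)^*$, and $svu\in M$ by Lemma~\ref{lem:global}. Hence $P_k(M)$ is controllable. If $\Sigma_k\subseteq\Sigma_u$, this implies observability, and if $\Sigma_k\subseteq\Sigma_o$, observability is trivial.

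Assume $\Sigma_o\subseteq\Sigma_k$. Let $t\sigma\in P_k(M)$, $t'\in P_k(K)$, $t'\sigma\in L_k$, and $Q(t)=Q(t')$. Since $t\sigma\in N_k$, also $t'\sigma\in N_k\subseteq P_k(K)$. For $i=1,2$, there are thus $s\sigma\in N_i$ and $s'\sigma\in C_i$ with $P_k(s)=t$ and $P_k(s')=t'$. Then $Q(s)=Q(t)=Q(t')=Q(s')$, and so $s'\sigma\in N_i$. Hence $t'\sigma\in P_k(N_1)\cap P_k(N_2)=P_k(M)$.

Conversely, if all three inclusions fail, there are events $g\in\Sigma_o\setminus\Sigma_k$, $c\in\Sigma_k\cap\Sigma_{uo}$, and $a\in\Sigma_k\cap\Sigma_c$. Take $\Sigma_1=\Sigma$, $\Sigma_2=\Sigma_k$, and $L_2=\Sigma_k^*$, so that $L=L_1$ and $\Sigma_k$ is admissible for every $K$. Let
\begin{align*}
 L&=\overline{\{a,ca,cga\}}, & K&=\overline{\{a,cga\}} &&\text{if } a\neq c,\\
 L&=\overline{\{cgc,gcgc\}}, & K&=\overline{\{g,cgc\}} &&\text{if } a=c.
\end{align*}
In both cases $\Sigma_k$ is consistent and $P_k(K)=L_k$, hence $M=\supCRO(K,L)$. In the first case, the only class not contained in $K$ is $\{a,ca\}$. Then $M=\overline{\{cga\}}$, and $P_k(M)$ contains $ca$ but not $a\in L_k$. In the second case, the only such class is $\{gc,cgc\}$. Then $M=\overline{\{g,cg\}}$, and $P_k(M)$ contains $c$ but not $cc\in L_k$. In neither case is $P_k(M)$ observable.
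\end{proof}

Admissibility is preserved by extensions of $\Sigma_k$, and $\Sigma$ itself is consistent. So (H) can always be enforced by adding $\Sigma_o$ to $\Sigma_k$ and extending the result to a consistent set. But $M$ changes with $\Sigma_k$. The next theorem shows that this action can destroy the solution, and that the useful event sets can encode an arbitrary Boolean function. We identify a truth assignment with the set of its true variables.

\begin{thm}\label{thm:sat}
From a formula $\varphi$ in conjunctive normal form over a set $E$ of variables, one can construct in polynomial time subsystems with $\Sigma_1\setminus\Sigma_2=\{g\}$ and $\Sigma_2\setminus\Sigma_1=E\cup\{\tau\}$, and a controllable specification, with the following properties.
\begin{enumerate}
\item Every $\Sigma_k$ with $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k\subseteq\Sigma$ is admissible and consistent.
\item For $\Sigma_k=\Sigma_1\cap\Sigma_2$, we have $\supcCSRO\neq\emptyset$.
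\item If $g\in\Sigma_k$, then $M=\emptyset$.
\item If $g\notin\Sigma_k$, then $M\neq\emptyset$, and (H) holds if and only if $\Sigma_k\cap E$ satisfies $\varphi$.
\end{enumerate}
\end{thm}
\begin{proof}
Let the clauses be numbered $j=1,\dots,m$. Let $E_j^+$ and $E_j^-$ be the sets of variables occurring positively and negatively in clause $j$; we may assume that they are disjoint. Fix words $x_j^+$ and $x_j^-$ listing their elements.

The shared events are $d_0,\dots,d_m$, $a$, $b$, $c$, and $c_e$ for $e\in E$. The unobservable events are $b$, $c$, $\tau$, and all $c_e$. The controllable events are $a$ and $\tau$. On shared events, both generators are the prefix tree of the words
\[
 d_0b,\quad d_0c,\quad d_jba,\quad d_jca,\quad d_jc_ea,
\]
where $1\le j\le m$ and $e\in E_j^-$. Private events occur only as self-loops, each in the generator that owns it. The table lists all self-loops and all restrictions imposed by $K$.
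\begin{center}
\begin{tabular}{lll}
state & self-loops & restriction\\ \hline
$d_0b$ & $g$, $\tau$ & none\\
$d_0c$ & $g$, $\tau$ & no $\tau$\\
$d_jb$ & $E_j^-$ & none\\
$d_jc$ & $g$, $E_j^+$, $E_j^-$ & $a$ only after $g$ and $x_j^+$\\
$d_jc_e$ & $E_j^-\setminus\{e\}$ & no $a$
\end{tabular}
\end{center}
The fourth restriction means that the word preceding $a$ contains $g$, and contains $x_j^+$ as a subsequence. The language $K$ is controllable and has a generator of polynomial size.

(1) The requirement on $g$ concerns only $\Sigma_1$, and the others concern only $\Sigma_2$. So $K$ is a product of languages over $\Sigma_1$ and $\Sigma_2$, which gives admissibility. The state of $G$ depends only on the shared events, which gives consistency with $v=\varepsilon$.

We use the following observation twice. Erasing private events from a word of $L$ gives a word of $L$. Moreover, nothing follows $a$, and only $\tau$ and $g$ follow $\tau$. Hence, for a plant $B\subseteq P_x(L)$, where $x\in\{k,1+k,2+k\}$, we have $B\cap\Sigma_u^*\subseteq P_x(K)$. If no word of $B$ contains both $\tau$ and $g$, then all classes of uncontrollable events lie in $B\cap\Sigma_u^*$.

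(2) For $\Sigma_k=\Sigma_1\cap\Sigma_2$, the observation applies to $L_k$ and to both $L_i\parallel L_k$. Thus $L\cap\Sigma_u^*$ is conditionally strong $K$-observable. It is also nonempty and conditionally controllable.

(3) Suppose $M\neq\emptyset$. Take $x=k$ if $\tau\in\Sigma_k$, and $x=2$ otherwise. By controllability, $N_k$ contains $d_0bg$ and $d_0cg$. In both cases, $B_x$ therefore contains $d_0bg$, $d_0b\tau g$, and $d_0c\tau$, and $C_x$ contains $d_0b\tau$ and $d_0c$. By controllability, $d_0bg\in N_x$. Its class contains $d_0b\tau g$, hence $d_0b\tau\in N_x$. The class of this word contains $d_0c\tau\notin C_x$, a contradiction.

(4) We claim, successively for $x=k,1,2$, that $N_x$ is the union of $B_x\cap\Sigma_u^*$ and of the classes $[o,a]$ contained in $C_x$. No word of $B_x$ contains both $\tau$ and $g$. For $x=k,2$, the event $g$ is absent. For $x=1$, the event $\tau$ is absent or has been removed by $N_k$. If $\tau$ occurs in $B_x$ at all, then the words of $C_x$ ending with $\tau$ lie in the class $[d_0,\tau]$, which contains $d_0c\tau\notin C_x$. So $\tau$ does not occur in $N_x$, and $N_x$ is contained in the stated union. That union is prefix-closed and controllable, and it is $C_x$-observable by the observation. This proves the claim.

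It follows that $P_k(M)$ consists of $L_k\cap\Sigma_u^*$ and some words ending with $a$. It is nonempty and controllable, and its observability can fail only for the event $a$. Put $X=\Sigma_k\cap E$.

Assume that $X$ satisfies $\varphi$. Suppose that $ta\in P_k(M)$ and $t'a\in L_k$ for distinct words $t,t'$ with the same observation $d_jy$. These words lead to different states of the tree, so the table gives $y\in(E_j^-\cap X)^*$. As clause $j$ is satisfied, there is $e\in E_j^-\setminus X$ or $e\in E_j^+\cap X$. The set $L_k\setminus P_k(K)$ contains $d_jc_eya$ in the first case, and $d_jcya$ in the second, because $e$ does not occur in $y$. This word is in the class of $ta$, contrary to $ta\in N_k$. Hence (H) holds.

Assume that $X$ falsifies clause $j$, that is, $E_j^-\subseteq X$ and $E_j^+\cap X=\emptyset$. Put $t=d_jcx_j^-$ and $t'=d_jbx_j^-$. The words $tx_j^+ga$ and $t'a$ are in $K$. The class of $ta$ in $(C_k,B_k)$ is $\{ta,t'a\}$, and so both words are in $N_k$. The class of $tga$ in $(C_1,B_1)$ is a singleton contained in $C_1$. The class of $tx_j^+a$ in $(C_2,B_2)$ is contained in $\{tx_j^+a,t'a\}\subseteq C_2$. Hence $ta\in P_k(N_1)\cap P_k(N_2)$. On the other hand, the only word of $B_1$ that projects to $t'a$ is $t'a$ itself, and its class contains $ta\notin C_1$. Thus $t'\in P_k(M)$ and $t'a\in L_k\setminus P_k(M)$, and (H) fails.
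\end{proof}

\begin{cor}\label{cor:lossless}
There is an instance over seven events for which $\supcCSRO\neq\emptyset$ when $\Sigma_k=\Sigma_1\cap\Sigma_2$, but every admissible $\Sigma_k$ satisfying (H) gives $M=\emptyset$. It is NP-hard to decide whether some admissible $\Sigma_k$ satisfies (H) with $M\neq\emptyset$, even if all event sets containing the shared events are admissible and consistent.
\end{cor}
\begin{proof}
For the first claim, apply Theorem~\ref{thm:sat} with $E=\emptyset$ and a single empty clause. In general, such a set $\Sigma_k$ exists if and only if $\varphi$ is satisfiable.
\end{proof}

\section{Auxiliary Results}
We now prove the lemmas used above. The first one is standard, cf.~\cite{JDEDS,cdc2014}.

\begin{lem}\label{lem:global}
The languages $M$ and $M^{\rm N}$ are contained in $K$ and controllable with respect to $L$. Moreover, $M^{\rm N}\subseteq\supCN(K,L)$, with equality if $\Sigma_k=\Sigma$.
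\end{lem}
\begin{proof}
Containment in $K$ follows from admissibility. Let $s\in M$, $u\in\Sigma_u$, and $s'=su\in L$. Controllability of $N_k$ gives $P_k(s')\in N_k$, hence $P_{i+k}(s')\in B_i$. Controllability of $N_i$ then gives $P_{i+k}(s')\in N_i$, and so $s'\in M$. The same argument applies to $M^{\rm N}$. With normality in place of controllability, and any $s'\in L$ with $Q(s')=Q(s)$, it shows that $M^{\rm N}$ is normal. If $\Sigma_k=\Sigma$, the first step computes $\supCN(K,L)$ and the second leaves it unchanged.
\end{proof}

Nondeterministic automata have one initial state and no $\varepsilon$-transitions. Their size is the number of states plus the number of transitions. The next two lemmas use the notation of Section~\ref{sec:cost}.

\begin{lem}\label{lem:guess}
From a nondeterministic automaton of size $m$ for $T\subseteq\Delta^*$, one can construct in polynomial time a deterministic automaton with $O(m)$ states for a language $R\subseteq V$ with $P_k(R)=T$.
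\end{lem}
\begin{proof}
For a state $q$ with $d\ge1$ outgoing transitions, create a path $q=q_1,\dots,q_d$ of $e$-transitions, and let the $j$th original transition start from $q_j$. Then subdivide each $c$-transition into $c$ followed by $r$. The initial and accepting states are unchanged. Accepting paths of the two automata correspond to each other, and their labels differ only by $e$ and $r$.
\end{proof}

The following lemma adapts known lower bounds for universal quantification~\cite{CDLV,HP} to the form we need.

\begin{lem}\label{lem:forall}
\begin{enumerate}
\item For every $n\ge1$, there is a nondeterministic automaton of size $O(n)$ for a language $T_n$ with $\Gamma^*\subseteq T_n\subseteq\Delta^*$ such that every deterministic automaton for $U(T_n)$ has at least $2^{2^n}$ states.
\item Deciding whether $U(T)\neq\emptyset$, given a nondeterministic automaton for $T\subseteq\Delta^*$, is EXPSPACE-hard.
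\end{enumerate}
\end{lem}
\begin{proof}
(1) Let $T_n$ consist of all words over $\Delta$ except those of the form $u\,c\#y\,v\,c\#y\,w$ with $u,v,w\in\Gamma^*$ and $y\in\{0,1\}^n$. The complement of
\[
 \Gamma^*c\#\{0,1\}^n\,\Gamma^*c\#\{0,1\}^n\,\Gamma^*
\]
has a deterministic automaton of size $O(n)$. A second automaton counts bits after the first $c\#$, guesses a position, and stores the position and its bit. After the second $c\#$, it counts down and accepts if it finds the opposite bit. It also has size $O(n)$, and the union of the two languages is $T_n$.

The language $U(T_n)$ consists of the words in which no block $\#y$ with $y\in\{0,1\}^n$ occurs twice. For $F\subseteq\{0,1\}^n$, let $o_F$ list the blocks $\#y$ with $y\in F$ once each. Then $o_F\in U(T_n)$, and $o_F\#y\in U(T_n)$ if and only if $y\notin F$. So the $2^{2^n}$ words $o_F$ lead to distinct states.

(2) We reduce from corridor tiling, which is EXPSPACE-hard, see~\cite[Lemma~3.3]{HP}. An instance consists of a finite set of tiles with horizontal and vertical compatibility relations, two tiles $\theta_0,\theta_f$, and a number $n\ge1$ in unary. The question is whether some array with $2^n$ columns and finitely many rows has compatible neighbors, $\theta_0$ in the top left corner, and $\theta_f$ in the bottom right corner.

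Encode tiles by binary words of equal length. A {\em cell\/} is a word $\#y\theta$, where $y\in\{0,1\}^n$ is a column number and $\theta$ is a tile. Let $W$ consist of the sequences of cells that begin with $\#0^n\theta_0$, end with $\#1^n\theta_f$, and in which every cell with a nonzero column number is horizontally compatible with its predecessor.

Let $W_1$ arise from $W$ by inserting one $c$ before a bit of the column number of a cell other than the last. Such a word is {\em correct\/} if this bit differs from the same bit of the next column number exactly when all less significant bits of the current number are $1$. Let $W_2$ arise from $W$ by inserting $c$ before each of two distinct cells. Such a word is {\em correct\/} if at least one of the following holds:
(a) the number of cells with column number zero after the first chosen cell, up to and including the second, is not one;
(b) the two chosen tiles are vertically compatible;
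(c) the two chosen column numbers differ.

The languages $W$, $W_1$, and $W_2$, correctness in $W_1$, and conditions (a) and (b) are checked by deterministic automata of polynomial size. Each of them stores only a bounded number of tiles, bits, and positions within a cell. Condition (c) is checked by guessing a position, as in (1). Let $T$ consist of $W$, the correct words of $W_1\cup W_2$, and all words containing $c$ that are not in $W_1\cup W_2$. An automaton for $T$ can then be built in polynomial time.

A word $o$ lies in $U(T)$ if and only if $o\in W$ and all its versions in $W_1$ and $W_2$ are correct. Correctness in $W_1$ says that the column numbers increase by one modulo $2^n$, so $o$ lists an array row by row. Given this, (a) and (c) both fail exactly for vertical neighbors. Hence $U(T)$ is the set of encodings of valid tilings.
\end{proof}

Finally, we describe $\supCRO(C,B)$ by reachability in a graph. Algorithms for supremal relatively observable sublanguages are given in~\cite{CZW,ACB}; we need a form that can be evaluated in little space.

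Let $\emptyset\neq C\subseteq B$ be {\em represented\/} by a generator of $B$ with states $Z$, transition function $f$, and initial state $z_0$, together with $Z_C\subseteq Z$ such that $s\in C$ if and only if $f(z_0,s)\in Z_C$. For $X\subseteq Z$ and an event $\sigma$, a {\em run\/} of $(X,\sigma)$ is a pair $(z,v\sigma)$ such that $z\in X$, $v\in\Sigma_{uo}^*$, $f(z,v)\in Z_C$, and $f(z,v\sigma)$ is defined. Let $Y(X,\sigma)$ be the set of end states of these runs. Put $X\cdot\sigma=Y(X,\sigma)$ for observable $\sigma$, and $X\cdot\sigma=X$ otherwise. For observations, define $X(\varepsilon)=\{z_0\}$ and $X(o\sigma)=X(o)\cdot\sigma$.

Consider the graph whose nodes are the pairs $(X,\sigma)$ and a root. A node $(X,\sigma)$ has an edge to
(i) $(X,\sigma')$ if $\sigma'$ occurs in $v$ for some run $(z,v\sigma)$ of $(X,\sigma)$, and to
(ii) $(X\cdot\sigma,u)$ if $u\in\Sigma_u$ is defined at a state of $Y(X,\sigma)$.
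The root has an edge to $(\{z_0\},u)$ for each $u\in\Sigma_u$ defined at $z_0$. A node $(X,\sigma)$ is {\em legal\/} if $Y(X,\sigma)\subseteq Z_C$, and the root is legal. A node is {\em good\/} if all nodes reachable from it, including itself, are legal.

\begin{lem}\label{lem:graph}
The language $N=\supCRO(C,B)$ is nonempty if and only if the root is good. In that case, it is the closed-loop language of the supervisor that enables $\sigma\in\Sigma_c$ after $o$ if and only if $(X(o),\sigma)$ is good.
\end{lem}
\begin{proof}
Put $I(\varepsilon)=\{\varepsilon\}$ and $I(o\sigma)=[o,\sigma]$ for observable $\sigma$. Split each word after its last observable event. Induction on $o$ then shows that $X(o)=f(z_0,I(o))$, and that $[o,\sigma]$ consists of the words $sv\sigma$ such that $s\in I(o)$ and $(f(z_0,s),v\sigma)$ is a run of $(X(o),\sigma)$. Let $N'$ be the set of words of $B$ for which $(X(Q(s)),\sigma)$ is good for every nonempty prefix $s\sigma$.

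If a class $[o,\sigma]$ meets $N$, it lies in $N$, and so its node $(X(o),\sigma)$ is legal. Every successor of this node is again the node of a class meeting $N$, by prefix-closedness for (i) and by controllability for (ii). Hence the node is good, and $N\subseteq N'$. In the same way, the root is good if $N\neq\emptyset$.

Conversely, let the root be good. Legality gives $N'\subseteq C$ by induction on the length of words. The edges from the root and those of type (ii) give controllability of $N'$. We show by induction on $o$ that a class $[o,\sigma]$ meeting $N'$ lies in $N'$. The set $I(o)$ meets $N'$, so it lies in $N'$. For a word $sv\sigma$ of the class with $s\in I(o)$, the node $(X(o),\sigma)$ is good, and by (i) so are the nodes of all events of $v$. Thus $sv\sigma\in N'$. Hence $N'$ is $C$-observable and $N=N'\ni\varepsilon$. Being controllable, $N'$ is the stated closed-loop language.
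\end{proof}

\section{Conclusion}
For prefix-closed specifications and the standard coordinator, replacing normality by relative observability has a provable price. Nonemptiness of the result moves from PSPACE to EXPSPACE-complete, and every safe supervisor allowing the result may need doubly exponentially many states. The hypothesis of the procedure can always be enforced through the coordinator event set, but not always with a nonempty result.

The lower bounds also apply when non-prefix-closed specifications are allowed, whereas our upper bounds use prefix-closedness. Corollary~\ref{cor:lossless} concerns changes of the event set only; it does not exclude changing the specification or the framework. The exact complexity of finding a useful coordinator event set remains open.

\end{document}
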